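\documentclass[a4paper,10pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EXT}[1]{\textup{(EXT$_{#1}$)}}

\begin{document}

\title{Duality Gaps for Conditional Versions of\\ Evenly Quasi-Convex Functions}
\author{Claude}
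\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Borel evenly quasi-convex function on a Banach space, paired with its norm dual, acts scenario by scenario on strongly measurable random vectors. We determine when the resulting conditional map can lose its dual representation. On $\ell^\infty$ and $L^\infty[0,1]$ a monotone counterexample exists exactly when a finitely additive extension property of Lebesgue measure fails, and the absence of counterexamples is equiconsistent with a weakly compact cardinal. Their absence in all Banach spaces is equiconsistent with a measurable cardinal. A nonseparable weakly compactly generated space carries a counterexample exactly when $\aleph_1$ null sets cover the unit interval. If the function may depend measurably on the scenario, there is a counterexample on $\ell^\infty$ in ZFC, over a suitable subset of $[0,1]$.
\end{abstract}

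\section{Introduction}

In the terminology of Fenchel \cite{Fe}, the \emph{evenly convex} subsets of a real Banach space $X$ are the intersections of open half spaces. A function $\rho:X\to\RR\cup\{+\infty\}$ is \emph{evenly quasi-convex} when all the sets $\{\rho\le y\}$ are evenly convex. These are precisely the functions with the representation
\[
\rho(z)=\sup_{f\in X^*}\ \inf\{\rho(w)\mid f(w)\ge f(z)\},
\]
which explains their role in quasi-convex duality \cite{PV} and in its applications to preferences and risk \cite{CMMM}.

\bigskip

Frittelli and Maggis \cite{FM} developed the conditional counterpart of this theory. They defined conditionally evenly convex sets, and wrote (EQC) for the property that the lower level sets of a map $\pi$ on an $L^0$-module $E$ are of this kind. Their Theorem 17 gives, for regular maps satisfying (EQC),
\begin{equation}\label{rep}
\pi(x)=\sup_{x^*\in E^*}\R(x^*(x),x^*),\qquad
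\R(Y,x^*):=\inf_{\xi\in E}\{\pi(\xi)\mid x^*(\xi)\ge Y\}.
\end{equation}
The hypothesis (EQC) is itself a statement about conditional separation. The criterion given for checking it, \cite[Proposition 23]{FM}, applies to convex sets that are closed or open.

One would like to improve this criterion so that it covers evenly convex sets. The most modest version of the question is the following. Let $\rho$ be Borel and evenly quasi-convex on $X$, and define its \emph{conditional version} on $X$-valued random vectors by
\[
\pi_\rho(x)(\omega):=\rho(x(\omega)).
\]
Does $\pi_\rho$ satisfy (\ref{rep})? For lower or upper semicontinuous $\rho$ it does, in every Banach space, by \cite[Corollary 26 and Proposition 27]{FM}.

\bigskip

We show that without semicontinuity the answer is governed by a finitely additive form of the Banach--Ulam measure problem. For a cardinal $\kappa$ consider the statement:
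\begin{description}
\item[(EXT$_\kappa$)] Given at most $\kappa$ partitions of $[0,1]$, each into countably many arbitrary sets, Lebesgue measure has a nonnegative finitely additive extension to all subsets of $[0,1]$ that gives positive mass to at least one piece of each partition.
\end{description}
The table summarizes Theorems \ref{main}, \ref{strength} and \ref{wcg}. Its middle column is necessary and sufficient for (\ref{rep}) to hold for all Borel evenly quasi-convex $\rho$ and all probability spaces. We write $\cc=2^{\aleph_0}$, and WCG for weakly compactly generated.
\begin{center}
\begin{tabular}{lll}
\hline
Space & Condition & Equiconsistent with\\
\hline
separable & none & \\
nonseparable WCG & $\aleph_1$ null sets never cover $[0,1]$ & ZFC\\
$\ell^\infty$ or $L^\infty[0,1]$ & \EXT{\cc} & a weakly compact cardinal\\
all Banach spaces & \EXT{\kappa} for all $\kappa$ & a measurable cardinal\\
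\hline
\end{tabular}
\end{center}
For instance, if there is no weakly inaccessible cardinal $\le\cc$, then some decreasing, Borel, evenly quasi-convex $\rho:L^\infty[0,1]\to\{0,1\}$ makes the two sides of (\ref{rep}) equal to $1$ and $0$ at a continuous $x:[0,1]\to L^\infty[0,1]$. When $\rho$ may also depend measurably on $\omega$, such a gap occurs on $\ell^\infty$ with no additional axiom, over a suitable probability space (Theorem \ref{zfc}). Hence (EQC) in \cite[Theorem 17]{FM} cannot be replaced by even quasi-convexity in each scenario.

The mechanism is as follows. Static duality provides a separating functional at each $\omega$, and these have to be combined into a measurable object. A finitely additive average always exists, but it need not preserve strict inequalities, and \EXT{\kappa} is what makes it preserve them. Conversely, we construct a space in which such an average can be recovered from any conditional separating functional.

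\bigskip

We know of no earlier treatment of this question in nonseparable spaces. The Boolean valued approach of Avil\'es and Zapata \cite{AZ} turns static theorems into conditional ones whose hypotheses are also conditional; here the issue is whether a static hypothesis implies its conditional form. The separable case is the expected one, and rests on summing a sequence of supporting functionals, as in the static work of Daniilidis and Mart\'{\i}nez-Legaz \cite{DM}. Countably additive extensions of Lebesgue measure were studied by Solovay \cite{So} and, for a prescribed number of sets, by Carlson \cite{Ca}. The consistency halves of Theorem \ref{strength} come from that theory and are not new. Measures admitting no countable partition into null sets were related to large cardinals by Armstrong and Prikry \cite{AP}. The use of slaloms against finitely additive measures, in Theorem \ref{zfc}, follows ideas of Kamburelis \cite{Ka} and of Borodulin-Nadzieja and Inamdar \cite{BI}.

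Section \ref{setting} fixes the setting and Section \ref{results} states the results. In Section \ref{tools} we reduce them to statements about strictly positive operators, which are proved in Section \ref{proofs}. The facts about \EXT{\kappa} are in the Appendix.

\section{On conditional versions of static functions}\label{setting}

All probability spaces $(\Omega,\G,\PP)$ are complete. A \emph{Polish probability space} is a Polish space with a completed Borel probability, and $\lambda$ is Lebesgue measure on $[0,1]$. Relations between random variables hold a.s., and their suprema and infima are essential ones. A set $B\in\G$ is \emph{positive} if $\PP(B)>0$. Even convexity in a Banach space $X$ always refers to the norm dual $X^*$.

Let $E=L^0(X)$ be the $L^0$-module of strongly measurable maps $\Omega\to X$; we use representatives with separable range and identify $X$ with the constant maps. Let $E^*$ consist of the $L^0$-linear maps $x^*:E\to L^0$ for which there is $\Lambda\in L^0_+$ with $|x^*(\xi)|\le\Lambda\|\xi\|$ for all $\xi$. This is the full dual of $E$ for both topologies used in \cite{FM}, see \cite{FKV,Guo}.

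\begin{notation}
An \emph{operator} is a bounded linear map $T:X\to L^\infty(\PP)$. By approximation with simple maps, it extends uniquely to an element of $E^*$, again denoted by $T$, and $|T\xi|\le\|T\|\,\|\xi\|$. Every element of $E^*$ is an operator multiplied by a strictly positive random variable.
\end{notation}

\begin{definition}
An \emph{integrand} is a $\G\otimes\mathcal B(X)$-measurable map $\rho:\Omega\times X\to\RR\cup\{+\infty\}$ such that $\rho(\omega,\cdot)$ is evenly quasi-convex for every $\omega$. We put $\pi_\rho(x)(\omega):=\rho(\omega,x(\omega))$ for $x\in E$.
\end{definition}

The map $\pi_\rho$ is always regular and conditionally quasi-convex in the sense of \cite{FM}. The next definition concerns integrands that do not depend on $\omega$.

\begin{definition}
A Banach space $X$ satisfies
\begin{description}
\item[(DR)] if for every probability space and every Borel evenly quasi-convex $\rho:X\to\RR\cup\{+\infty\}$, the map $\pi_\rho$ satisfies (\ref{rep}) at every $x\in E$;
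\item[(GAP)] if there are an evenly convex $F_\sigma$ set $D\subseteq X$ and a continuous $x:[0,1]\to X$ such that, over $([0,1],\lambda)$ and for $\rho=\one_{X\setminus D}$,
\[
\pi_\rho(x)=1\qquad\text{and}\qquad\R(x^*(x),x^*)=0\quad\text{for all }x^*\in E^*.
\]
\end{description}
A Banach lattice satisfies \emph{monotone} (GAP) if moreover $D+X_+\subseteq D$, that is, if $\rho$ is decreasing.
\end{definition}

Clearly (GAP) excludes (DR).

\begin{example}
Let $\mathcal F=\G\otimes\Sigma$ be the $\sigma$-algebra of a product of probability spaces, and $X=L^p(\Sigma)$. For $1\le p<\infty$ the module $E$ is the space $L^p_{\G}(\mathcal F)$ of \cite[Example 25]{FM}, and the conditional version of the expectation is the conditional expectation given $\G$.

For $p=\infty$, $E$ is a submodule of $L^\infty_{\G}(\mathcal F)$. Passing to the larger module does not close a gap, however $\pi_\rho$ is extended: functionals restrict to $E$, and the infimum defining $\R$ can only decrease.
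\end{example}

\begin{remark}
A gap also shows up in the conditional bipolar of \cite[Definition 10]{FM}. Translate $D$ and $x$ so that $0\in D$, and let $\mathcal C=\{\xi\in E\mid\xi\in D\text{ a.s.}\}$. Suppose that $x^*(\xi)<1$ for all $\xi\in\mathcal C$. If $B=\{x^*(x)\ge1\}$ were positive, there would be $\xi$ with $x^*(\xi)\ge x^*(x)$ and $A=B\cap\{\xi\in D\}$ positive, and $\one_A\xi\in\mathcal C$ would give a contradiction. So $x\in\mathcal C^{\circ\circ}$, although $x(t)\notin D=D^{\circ\circ}$ for almost every $t$.
\end{remark}

\section{On duality gaps}\label{results}

The proofs of the results of this section are deferred to Sections \ref{proofs} and \ref{appendix}.

\begin{theorem}\label{main}
Let $\kappa$ be an infinite cardinal with $\kappa^{\aleph_0}=\kappa$.
\begin{enumerate}
\item If \EXT{\kappa} holds, every Banach space of density at most $\kappa$ satisfies (DR).
\item If \EXT{\kappa} fails, some Banach lattice of density at most $\kappa$ satisfies monotone (GAP).
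\item If \EXT{\cc} fails, $\ell^\infty$ and $L^\infty[0,1]$ satisfy monotone (GAP).
\end{enumerate}
\end{theorem}

Recall that a regular cardinal $\theta$ has the \emph{tree property} if every tree of height $\theta$ with levels of size less than $\theta$ has a branch meeting all levels.

\begin{theorem}\label{strength}
\begin{enumerate}
\item \EXT{\cc} implies that some weakly inaccessible cardinal $\theta\le\cc$ has the tree property. Over ZFC, \EXT{\cc} is equiconsistent with the existence of a weakly compact cardinal.
\item Over ZFC, the statement that \EXT{\kappa} holds for all $\kappa$ is equiconsistent with the existence of a measurable cardinal.
\end{enumerate}
\end{theorem}

Since $\ell^\infty$ and $L^\infty[0,1]$ have density $\cc$, we obtain:

\begin{corollary}
For each of $\ell^\infty$ and $L^\infty[0,1]$, property (DR) is equivalent to \EXT{\cc} and equiconsistent with a weakly compact cardinal. Property (DR) for all Banach spaces is equivalent to \EXT{\kappa} for all $\kappa$, and equiconsistent with a measurable cardinal.
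\end{corollary}

\begin{remark}
In the last equivalence, finite additivity cannot be replaced by countable additivity. Starting from a measurable cardinal, Kumar and Kunen \cite{KK} obtain a model in which $\lambda$ has no countably additive extension to all sets, but has a finitely additive one whose null sets form a $\sigma$-ideal. In that model every Banach space satisfies (DR).
\end{remark}

The next result covers the reflexive spaces and the spaces $L^p(\Sigma)$, $1\le p<\infty$, over any probability. Its condition is decided one way by the continuum hypothesis and the other way by Martin's axiom with $\cc>\aleph_1$.

\begin{theorem}\label{wcg}
Every separable Banach space satisfies (DR). A nonseparable WCG space satisfies (GAP) if $[0,1]$ is a union of $\aleph_1$ null sets, and satisfies (DR) otherwise.
\end{theorem}

The last result uses no axiom beyond ZFC.

\begin{theorem}\label{zfc}
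There are a set $\Omega\subseteq[0,1]$, a completed Borel probability on $\Omega$ and an integrand $\rho:\Omega\times\ell^\infty\to\{0,1\}$, decreasing in the second variable, such that
\[
\pi_\rho(0)=1\qquad\text{and}\qquad\R(0,x^*)=0\quad\text{for all }x^*\in E^*.
\]
\end{theorem}

\section{Strict positivity in $L^0(X)$}\label{tools}

\subsection{A criterion for the representation}

\begin{definition}
Given a family $f=(f_\omega)_{\omega\in\Omega}$ in the unit ball of $X^*$, with no measurability assumed, let
\[
\K(f):=\{\eta\in E\mid f_\omega(\eta(\omega))>0\text{ for almost all }\omega\in\{\eta\ne0\}\}.
\]
We say that $X$ satisfies
\begin{description}
\item[(POS)] over $\Omega$ if for every such $f$ there is an operator $T$ with $T\eta>0$ on $\{\eta\neq0\}$ for all $\eta\in\K(f)$.
\end{description}
\end{definition}

\begin{proposition}\label{pos}
If $X$ satisfies (POS) over every Polish probability space, then $X$ satisfies (DR).
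\end{proposition}

\begin{proof}
Fix any probability space and a Borel evenly quasi-convex $\rho$, and write $\pi=\pi_\rho$. We claim that for $x\in E$ and $Y\in L^0$ there is an operator $T$ such that
\begin{equation}\label{sep}
T\xi<Tx\quad\text{on }\{\pi(\xi)\le Y<\pi(x)\},\qquad\text{for all }\xi\in E.
\end{equation}
Let $X_0$ be a separable closed subspace containing the range of $x$, and endow $Z=X_0\times\RR$ with the law of $\zeta=(x,Y)$. For $a=(u,y)\in Z$ put
\[
C_a=\{w\in X\mid\rho(u-w)\le y<\rho(u)\}.
\]
By even quasi-convexity there is $f_a$ in the unit ball of $X^*$ with $f_a>0$ on $C_a$. Let $T_0$ be given by (POS) over $Z$ for this family, and put $Tw=(T_0w)\circ\zeta$.

Take $\xi\in E$, and let $X_1$ be a separable closed subspace containing the range of $\eta=x-\xi$. Choose Borel versions of $T_0w$ for $w$ in a countable dense $\mathbb Q$-linear subspace of $X_1$. Off one Borel null set they are $\mathbb Q$-linear in $w$ and bounded by $\|T_0\|\,\|w\|$. Extending by continuity, and by zero on the null set, we get a Borel function $t:Z\times X_1\to\RR$. Approximation by simple maps gives $T\eta=t(\zeta,\eta)$, and $T_0\sigma=t(\cdot,\sigma(\cdot))$ for every measurable $\sigma:Z\to X_1$.

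The set $W=\{(a,w)\in Z\times X_1\mid w\in C_a,\ t(a,w)\le0\}$ is Borel. By the Jankov--von Neumann theorem \cite[18.1]{Ke}, its projection $A\subseteq Z$ is measurable and there is a measurable $\sigma$ with $(a,\sigma(a))\in W$ for $a\in A$. Put $\sigma=0$ off $A$. Then $\sigma\in\K(f)$ and $T_0\sigma\le0$ on $\{\sigma\ne0\}=A$, so $A$ is null. Hence $(\zeta,\eta)\notin W$ a.s., which is (\ref{sep}).

Now take $Y=(\pi(x)\wedge n)-1/n$. By (\ref{sep}), $T\xi\ge Tx$ implies $\pi(\xi)>Y$, so $\R(Tx,T)\ge Y$. Since $n$ is arbitrary and $\R(x^*(x),x^*)\le\pi(x)$ for all $x^*$, (\ref{rep}) follows.
\end{proof}

By \cite[Theorem 11]{FM}, inequality (\ref{sep}) also shows that $\pi_\rho$ is (EQC) in all the cases where we prove (DR).

\subsection{A criterion for a gap}

In this subsection $\Omega$ is a subset of $[0,1]$ with a completed Borel probability. Every positive set then contains a positive relatively closed set. As $\Omega$ is second countable, the Borel subsets of $\Omega\times X$ belong to $\G\otimes\mathcal B(X)$. We denote the sections of $C\subseteq\Omega\times X$ by $C_\omega\subseteq X$ and $C^z\subseteq\Omega$.

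\begin{definition}
An \emph{obstruction} in $X$ consists of a closed convex cone $Q\subseteq X$ and an $F_\sigma$ subset $C$ of $\Omega\times X$, contained in $\Omega\times(Q\setminus\{0\})$, such that:
\begin{description}
\item[(O1)] for all $\omega\in\Omega$ and $y\in Q\setminus C_\omega$ there is $f\in X^*$ with $f\ge0$ on $Q$, $f>0$ on $C_\omega$ and $f(y)=0$;
\item[(O2)] for every operator $T$ and every positive $B$ there is $z\in X$ such that $B\cap C^z\cap\{Tz\le0\}$ is positive.
\end{description}
It is \emph{monotone} if $X$ is a Banach lattice and $X_+\subseteq Q$.
\end{definition}

\begin{proposition}\label{gap}
Let $(Q,C)$ be an obstruction in $X$.
\begin{enumerate}
\item The map $\rho=1-\one_C$ is an integrand, $\pi_\rho(0)=1$, and $\R(0,x^*)=0$ for all $x^*\in E^*$.
\item If $(\Omega,\PP)=([0,1],\lambda)$, then $\RR^2\times X$ satisfies (GAP).
\end{enumerate}
If the obstruction is monotone, the functions obtained in both items are decreasing.
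\end{proposition}

\begin{proof}
1. For $y\notin C_\omega$ there is $f\in X^*$, nonnegative on $Q$, with $C_\omega\subseteq\{f>f(y)\}$: use the Hahn--Banach theorem if $y\notin Q$, and (O1) otherwise. So $C_\omega$ is evenly convex. In the monotone case these $f$ are positive, and $C_\omega+X_+\subseteq C_\omega$.

Clearly $\pi_\rho(0)=1$. Write $x^*=-\Lambda T$ with $\Lambda>0$ and $T$ an operator, and suppose that $B=\{\R(0,x^*)>0\}$ is positive. Take $z$ as in (O2), and let $A=B\cap C^z\cap\{Tz\le0\}$. Then $\xi=\one_Az$ has $x^*(\xi)\ge0$ and $\pi_\rho(\xi)=0$ on $A$, a contradiction.

2. For $t\in[0,1]$ and $(a,b)\in\RR^2$ let
\[
l_t(a,b)=2ta+b+t^2=(t+a)^2+b-a^2 .
\]
The minimum $l(a,b)$ over $t\in[0,1]$ is attained only at the point $\tau(a)$ of $[0,1]$ nearest to $-a$. The functions $l$ and $\tau$ are continuous, so
\[
D=\{(a,b,z)\mid l(a,b)>0,\ z\in Q\}\cup\{(a,b,z)\mid l(a,b)=0,\ z\in C_{\tau(a)}\}
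\]
is $F_\sigma$. Let $(a,b,y)\notin D$. If $l(a,b)<0$ or $y\notin Q$, this point is strictly separated from $D$ by some $l_t$, or by a functional that is nonnegative on $Q$. Otherwise $l(a,b)=0$ and $y\in Q\setminus C_t$, where $t=\tau(a)$. Take $f$ from (O1). The affine function $l_t+f$ vanishes at $(a,b,y)$, and both its summands are nonnegative on $D$. If it vanished at $(a',b',z)\in D$, we would have $l(a',b')=0$, $\tau(a')=t$ and $f(z)=0$, contradicting $z\in C_t$. Thus $D$ is evenly convex. In the monotone case all the separating functions are increasing, so $D$ is upward closed.

Let $x(t)=(-t,t^2,0)$. Then $x(t)+(0,0,z)\in D$ if and only if $z\in C_t$. Given a functional $x^*$ on $L^0(\RR^2\times X)$, apply item 1 to $\xi\mapsto x^*(0,0,\xi)$. This gives $\R(x^*(x),x^*)=0$.
\end{proof}

Our obstructions come from biorthogonal systems.

\begin{lemma}\label{biorth}
Let $(e_i,e_i^*)_{i\in I}$ be a biorthogonal system in $X$ with $\|e_i^*\|\le1$, let $V$ be the closed span of the $e_i$, and let $K_i\subseteq\Omega$ be closed. Put
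\[
Q=\{z\in V\mid e_i^*(z)\ge0\ \forall i\},\qquad
C=\{(\omega,z)\in\Omega\times Q\mid \exists i:\ \omega\in K_i,\ e_i^*(z)>0\}.
\]
Then $(Q,C)$ is an obstruction, provided that:
\begin{enumerate}
\item[(i)] for every $\omega$ there is $f_\omega\in X^*$ with $f_\omega\ge0$ on $Q$ and $C_\omega=Q\cap\{f_\omega>0\}$;
\item[(ii)] for every operator $T$ and positive $B$ there is $i$ such that $Te_i=0$ and $B\cap K_i$ is positive.
\end{enumerate}
\end{lemma}

\begin{proof}
(O1) holds with $f=f_\omega$, and (O2) with $z=e_i$. For $z\in V$ the family $(e_i^*(z))_i$ belongs to $c_0(I)$. Hence, for fixed $n$, the closed sets $K_i\times\{z\in Q\mid e_i^*(z)\ge1/n\}$ form a locally finite family, and their union is closed. So $C$ is $F_\sigma$.
\end{proof}

\begin{proposition}\label{universal}
If there is an obstruction in a Banach space $X$ of density at most $\cc$, then there is a monotone obstruction in $\ell^\infty$ over the same probability space.
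\end{proposition}

\begin{proof}
\emph{Step 1: passage to $\ell^1(\cc)$.} Let $(Q,C)$ be the obstruction and $q:\ell^1(\cc)\to X$ a bounded linear surjection. Put $Q'=q^{-1}(Q)$ and $C'_\omega=q^{-1}(C_\omega)$. Only (O2) needs proof. Suppose that $B$ is positive and $T$ is an operator on $\ell^1(\cc)$ with $Tz>0$ on $B\cap C^{qz}$ for every $z$. By (O2) for the zero operator on $X$, some $B_0=B\cap C^{qz_0}$ is positive. If $k\in\ker q$, then $Tz_0+nTk>0$ on $B_0$ for all $n\in\mathbb Z$, so $Tk=0$ on $B_0$. By the open mapping theorem $\one_{B_0}T=S\circ q$ for an operator $S$ on $X$. Then $S$ and $B_0$ violate (O2).

\emph{Step 2: passage to $L=\ell^\infty\times\ell^\infty$.} An independent family of $\cc$ subsets of $\NN$, regarded as $\pm1$-valued sequences, gives an isometric embedding $j:\ell^1(\cc)\to\ell^\infty$. Let
\[
Jz=(jz,-jz),\qquad H(u,v)=\sum_n2^{-n}(u_n+v_n),
\]
and define
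\[
Q''=\overline{JQ'+L_+},\qquad C''_\omega=JC'_\omega\cup\{w\in Q''\mid H(w)>0\}.
\]
The set $C''$ is $F_\sigma$ and its sections omit $0$. Property (O2) follows by composing an operator on $L$ with $J$.

Every $(u,v)\in Q''$ has $u+v\ge0$. So $H\ge0$ on $Q''$, with equality only if $u+v=0$. In that case write $(u,v)=\lim_k(Jz_k+(p_k,p_k'))$ with $z_k\in Q'$ and $p_k,p_k'\ge0$. Then $p_k+p'_k\to0$ in norm, hence $p_k\to0$ and $p_k'\to0$. As $JQ'$ is closed, we conclude that $Q''\cap\ker H=JQ'$.

Thus any $y\in Q''\setminus C''_\omega$ equals $Jy'$ with $y'\in Q'\setminus C'_\omega$. Take $f'$ from (O1) for $y'$, choose $g\in(\ell^\infty)^*$ with $g\circ j=f'$, and put $F(u,v)=g^+(u)+g^-(v)$. Then $F$ is positive and $F\circ J=f'$, so $F\ge0$ on $Q''$. The functional $F+H$ satisfies (O1) for $y$. Finally, $L$ is lattice isomorphic to $\ell^\infty$.
\end{proof}

\section{Proofs}\label{proofs}

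\begin{notation}
A \emph{charge} on $\Omega$ is a finitely additive probability defined on all subsets of $\Omega$. Let $\Gamma$ be a set of arbitrary functions $\Omega\to\NN=\{0,1,\dots\}$. A charge $\nu$ \emph{detects} $\Gamma$ on $B\in\G$ if for every $g\in\Gamma$ and every positive $A\subseteq B$ there is $n$ with
\[
\nu(A\cap\{g=n\})>0.
\]
The family $\Gamma$ is \emph{hidden} if no charge detects it on any positive set. The charges in this definition need not extend $\PP$.
\end{notation}

The following construction is the source of the examples in Theorems \ref{main} and \ref{zfc}.

\begin{proposition}\label{hidden}
Let $\Omega\subseteq[0,1]$ carry a completed Borel probability and a hidden family $\Gamma$. Then there is a monotone obstruction in a Banach lattice of density at most $\max(|\Gamma|,\cc)$.
\end{proposition}

\begin{proof}
Let $I$ be the set of pairs $i=(g,K)$ with $g\in\Gamma$ and $K\subseteq\Omega$ closed and nonempty. Put $K_i=K$ and $v_i=c_i2^{-g}\one_K$, where the constant $c_i>0$ is chosen so that $\sup v_i=1$. In this proof suprema over $\Omega$ are pointwise. Let $X$ be the completion of the space $c_{00}(I)$ of finitely supported families under the norm
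\[
\|z\|=\sup_{\omega\in\Omega}\sum_i|z_i|\,v_i(\omega).
\]
The unit vectors $e_i$ form a normalized $1$-unconditional basis. Hence $X$ is a Banach lattice for the coordinatewise order, and the cone $Q$ of Lemma \ref{biorth} is $X_+$. Condition (i) of that lemma holds with $f_\omega(z)=\sum_iz_iv_i(\omega)$. Note that $v_i$ need not be measurable, but the set $\{v_i>0\}=K_i$ is closed.

To check (ii), let $\|T\|\le1$ and $a_i=\int|Te_i|\,d\PP$. For $z\in c_{00}(I)_+$, taking the maximum over finitely many choices of signs gives
\[
\sum_iz_i|Te_i|=\max_{\pm}T\Big(\sum_i\pm z_ie_i\Big)\le\|z\|.
\]
Therefore $\sum_iz_ia_i\le\sup\sum_iz_iv_i$. For bounded $u:\Omega\to\RR$ define
\[
p(u)=\inf_{z\in c_{00}(I)_+}\Big[\sup\Big(u+\sum_iz_iv_i\Big)-\sum_iz_ia_i\Big].
\]
Then $\inf u\le p(u)\le\sup u$, the functional $p$ is sublinear, and $p(-v_i)\le-a_i$. By the Hahn--Banach theorem there is a linear functional below $p$. It is the integral with respect to a charge $\nu$, and
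\begin{equation}\label{dom}
\int|Te_i|\,d\PP\le\int v_i\,d\nu\qquad\text{for all }i\in I.
\end{equation}

Let $B$ be positive. As $\nu$ does not detect $\Gamma$ on $B$, there are $g\in\Gamma$ and a positive closed $K\subseteq B$ with $\nu(K\cap\{g=n\})=0$ for all $n$. For $i=(g,K)$ and every $n$, we have $v_i\le c_i2^{-n}$ off a $\nu$-null set. So $\int v_i\,d\nu=0$, and $Te_i=0$ by (\ref{dom}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
1. By Proposition \ref{pos} it suffices to prove (POS) over a Polish probability space $\Omega$. Fix $f=(f_\omega)$. Each element of $E$ is a limit of a sequence of simple Borel maps with values in a fixed dense subset of $X$, so $|E|\le\kappa^{\aleph_0}=\kappa$. For each bounded $\eta\in\K(f)$ fix a bounded representative. Let $g_\eta(\omega)$ be the least $n\ge1$ with $f_\omega(\eta(\omega))\ge1/n$, or $0$ if there is none. By Lemma \ref{ext} in the Appendix, some charge $\mu$ extending $\PP$ detects all the $g_\eta$ on $\Omega$.

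For $z\in X$ the additive set function $A\mapsto\int_Af_\omega(z)\,d\mu$ on $\G$ is bounded in modulus by $\|z\|\PP(A)$. It is therefore countably additive and has a density $Tz$. This defines an operator with $\|T\|\le1$, and
\begin{equation}\label{avg}
\int_AT\eta\,d\PP=\int_Af_\omega(\eta(\omega))\,d\mu\qquad(A\in\G)
\end{equation}
for all bounded $\eta\in E$. Indeed, this holds for simple $\eta$, and both sides are linear in $\eta$ and bounded in modulus by $\int\|\eta\|\,d\PP$.

Let $\eta\in\K(f)$ be bounded, and suppose that $A=\{\eta\ne0,\ T\eta\le0\}$ is positive. After removing a null set, $g_\eta\ge1$ on $A$. By detection, the right side of (\ref{avg}) is at least $\mu(A\cap\{g_\eta=n\})/n>0$ for some $n\ge1$. The left side is at most $0$, a contradiction. For unbounded $\eta$ consider $\eta/(1+\|\eta\|)$.

2. By Lemma \ref{ext} there is a hidden family of size at most $\kappa$ on $([0,1],\lambda)$. Apply Propositions \ref{hidden} and \ref{gap}.

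3. For $\ell^\infty\cong\RR^2\times\ell^\infty$ apply Propositions \ref{hidden}, \ref{universal} and \ref{gap} in turn, and let $D$ and $x$ be the resulting set and curve. Let $q:L^\infty[0,1]\to\ell^\infty$ take averages over a sequence of disjoint intervals. It is positive and has a bounded linear right inverse $s$. The set $q^{-1}(D)$ is evenly convex, $F_\sigma$ and upward closed. It has a gap at $s\circ x$, as one sees by restricting the infimum in (\ref{rep}) to the maps $s\circ\xi$, $\xi\in L^0(\ell^\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{zfc}]
Let $\theta\le\cc$ be the least number of Lebesgue null sets whose union is not null. A sequence $\varphi=(\varphi(n))_n$ of finite subsets of $\NN$ \emph{localizes} a family $F\subseteq\NN^\NN$ if every $h\in F$ satisfies $h(n)\in\varphi(n)$ for all large $n$. We use Bartoszy\'nski's theorem (\cite[Theorem 2.3.9]{BJ}, see also \cite[Theorem 3.2]{BI}): for any sequence $b(n)\to\infty$, $\theta$ is the least size of a family that is not localized by any $\varphi$ with $|\varphi(n)|\le b(n)$.

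Choose $\{h_\beta\}_{\beta<\theta}$ that cannot be localized with $b(n)=n^2$. For $\alpha<\theta$ choose $\varphi_\alpha$ localizing $\{h_\beta\}_{\beta<\alpha}$ with $|\varphi_\alpha(n)|\le n$. Let $(N_\alpha)_{\alpha<\theta}$ be increasing null subsets of $[0,1]$ whose union $\Omega$ is not null. Normalized outer Lebesgue measure is a Borel probability on $\Omega$, and each $N_\alpha$ is null for its completion.

For $\omega\in\Omega$ put $\psi_\omega=\varphi_\alpha$, where $\alpha$ is least with $\omega\in N_\alpha$. If $\omega\notin N_\beta$ then $\alpha>\beta$, and we can define
\[
g_\beta(\omega)=\min\{m\mid h_\beta(n)\in\psi_\omega(n)\text{ for all }n\ge m\}.
\]
Put $g_\beta=0$ on $N_\beta$. We claim that $\{g_\beta\}_{\beta<\theta}$ is hidden.

Suppose that $\nu$ detects it on a positive set $B$. Put $\Phi(0)=\varnothing$ and, for $n\ge1$,
\[
\Phi(n)=\big\{k\in\NN\ \big|\ \nu\{\omega\mid k\in\psi_\omega(n)\}\ge1/n\big\}.
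\]
Since $|\psi_\omega(n)|\le n$, finite additivity gives $|\Phi(n)|\le n^2$. For each $\beta$ there is $m$ with $\delta=\nu((B\setminus N_\beta)\cap\{g_\beta=m\})>0$. Then $h_\beta(n)\in\Phi(n)$ for all $n\ge\max(m,1/\delta)$. So $\Phi$ localizes the whole family, contrary to its choice.

The theorem now follows from Propositions \ref{hidden} and \ref{universal} and item 1 of Proposition \ref{gap}.
\end{proof}

\begin{remark}
Under Martin's axiom $\theta=\cc$, and one can take $\Omega=[0,1]$ in this proof. So Martin's axiom implies monotone (GAP) for $\ell^\infty$ and $L^\infty[0,1]$, whatever the size of $\cc$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{wcg}]
We use two known properties of a WCG space $X$. It is Lindel\"of in its weak topology \cite{Ta}. It has a biorthogonal system $(e_i,e_i^*)$, with the $e_i$ spanning a dense subspace, such that each element of $X^*$ vanishes on all but countably many $e_i$ \cite[Chapters 5 and 6]{HMVZ}.

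For the positive statements we prove (POS) over a Polish probability space $\Omega$. Fix $f$. The set $\K=\K(f)$ is a convex cone that contains $0$ and is closed under countable concatenation.

\medskip\noindent\emph{Step 1: supporting operators.} For $z\in X$ let $p(z)=\inf_{\eta\in\K}\|z+\eta\|$. The map $p:X\to L^\infty(\PP)$ is sublinear and $0\le p(z)\le\|z\|$. The essential infimum is the infimum of a countable subfamily, so $f_\omega(z)\le p(z)(\omega)$ for almost all $\omega$. The Hahn--Banach--Kantorovich theorem gives an operator $T_z\le p$ with $T_zz=p(z)$. Thus $\|T_z\|\le1$ and
\begin{equation}\label{supp}
f_\omega(z)\le(T_zz)(\omega)\quad\text{for almost all }\omega.
\end{equation}
For $\eta\in\K$ and $w\in X$ we have $T_zw\ge-p(-w)\ge-\|\eta-w\|$, hence $T_z\eta\ge-2\|\eta-w\|$. Letting $w$ run through a countable dense subset of the range of $\eta$, we get $T_z\eta\ge0$.

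For a countable set $S=\{z_1,z_2,\dots\}\subseteq X$ and $\eta\in\K$ put
\[
N(\eta,S)=\{\eta\ne0\}\cap\{T_z\eta=0\text{ for all }z\in S\}.
\]
By concatenation these sets are closed under countable unions, so there is a largest one up to null sets, say $B_S$. If $B_S$ is null, the operator $\sum_n2^{-n}T_{z_n}$ is as required in (POS).

\medskip\noindent\emph{Step 2: separable spaces.} By (\ref{supp}), $(T_z\eta)(\omega)\ge f_\omega(\eta(\omega))-2\|\eta(\omega)-z\|$ for almost all $\omega$. So $B_S$ is null when $S$ is dense in $X$.

\medskip\noindent\emph{Step 3: WCG spaces, when $\aleph_1$ null sets do not cover $[0,1]$.} No positive subset of $[0,1]$ is then covered by $\aleph_1$ null sets, since its rational translates cover almost everything. The same holds in $\Omega$, as $\PP$ is a Borel image of $\lambda$.

The set $B_S$ decreases as $S$ grows. Hence some countable $S_*$ minimizes $\PP(B_S)$, and $B_S=B:=B_{S_*}$ for all countable $S\supseteq S_*$. Suppose that $B$ is positive. By recursion on $\alpha<\omega_1$ choose increasing countable $\mathbb Q$-linear subspaces $S_\alpha\supseteq S_*$ and $\eta_\alpha\in\K$ such that $N(\eta_\alpha,S_\alpha)=B$ and $\eta_\alpha$ takes its values in $\overline{S_{\alpha+1}}$. Let $S=\bigcup_\alpha S_\alpha$ and $V=\overline S$.

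Fix versions of $T_zw$ for $z,w\in S$. By avoiding $\aleph_1$ null sets we find $\omega\in B$ such that:
\begin{enumerate}
\item[(a)] for $z\in S$, the map $w\mapsto(T_zw)(\omega)$ is $\mathbb Q$-linear on $S$ and bounded by $\|w\|$, so that it extends to $t_z\in V^*$ with $\|t_z\|\le1$;
\item[(b)] $f_\omega(z)\le t_z(z)$ for $z\in S$;
\item[(c)] $f_\omega(\eta_\alpha(\omega))>0$ for $\alpha<\omega_1$;
\item[(d)] $|t_z(w)|\le\|w-\eta_\alpha(\omega)\|$ for $\alpha<\omega_1$, $z\in S_\alpha$ and $w\in S$.
\end{enumerate}
Here (d) comes from $T_z\eta_\alpha=0$ on $B$, and it implies $t_z(\eta_\alpha(\omega))=0$. The weakly closed sets
\[
F_\alpha=\{y\in V\mid f_\omega(y)=1,\ t_z(y)=0\text{ for all }z\in S_\alpha\}
\]
decrease, and $F_\alpha$ contains a multiple of $\eta_\alpha(\omega)$. By the Lindel\"of property they have a common point $y$. For $z\in S$, (b) gives
\[
1-\|z-y\|\le f_\omega(z)\le t_z(z)=t_z(z-y)\le\|z-y\|.
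\]
This is impossible for $z$ close to $y$. So $B$ is null and (POS) holds.

\medskip\noindent\emph{Step 4: the gap.} Suppose that $[0,1]$ is the union of increasing null sets $N_\alpha$, $\alpha<\omega_1$. A nonseparable WCG space is isomorphic to $\RR^2\times X$ with $X$ nonseparable and WCG. By Proposition \ref{gap} it suffices to find an obstruction in $X$ over $([0,1],\lambda)$.

Take $\aleph_1$ members of the biorthogonal system above, index them by $\omega_1\times\NN$, and rescale so that $\|e_i^*\|=1$. Choose closed sets $K_{\alpha,n}$ disjoint from $N_\alpha$ with $\lambda(K_{\alpha,n})>1-2^{-n}$. A given $t$ belongs to $K_i$ only for countably many indices $i_1,i_2,\dots$, so $f_t=\sum_k2^{-k}e^*_{i_k}$ satisfies (i) of Lemma \ref{biorth}.

Let $T$ be an operator and $(u_m)$ a dense sequence in $L^1[0,1]$. Each functional $z\mapsto\int u_mTz\,d\lambda$ vanishes on all but countably many $e_i$. Hence there is $\alpha$ with $Te_{\alpha,n}=0$ for all $n$. Every positive set meets some $K_{\alpha,n}$ in a positive set, which gives (ii).
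\end{proof}

\section{Appendix}\label{appendix}

\begin{lemma}\label{ext}
For an infinite cardinal $\kappa=\kappa^{\aleph_0}$ the following are equivalent:
\begin{enumerate}
\item \EXT{\kappa};
\item there is no hidden family of size at most $\kappa$ on $([0,1],\lambda)$;
\item on every Polish probability space $(\Omega,\G,\PP)$, every family of at most $\kappa$ functions $\Omega\to\NN$ is detected on $\Omega$ by a charge extending $\PP$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1)$\Rightarrow$(2). Suppose that $\Gamma$ is hidden and $|\Gamma|\le\kappa$. Consider all partitions
\[
\{N\}\cup\{A_k\cap\{g_k=n\}\mid k,n\in\NN\},
\]
where $g_k\in\Gamma$ and the $A_k$ are disjoint Borel sets whose union has null complement $N$. There are at most $\kappa$ of them. Let $\mu$ be a charge extending $\lambda$. Every positive set contains a positive Borel set $A$ such that, for some $g\in\Gamma$, $\mu(A\cap\{g=n\})=0$ for all $n$. A maximal disjoint family of such sets is countable and its union has full measure. So one of our partitions has only $\mu$-null pieces, and (1) fails.

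(2)$\Rightarrow$(3). Let $\Gamma\ne\varnothing$ be the given family. For every positive Borel $B\subseteq[0,1]$ choose a Borel map $\phi_B:[0,1]\to\Omega$ carrying the atomless probability $\lambda(\cdot\mid B)$ to $\PP$. By (2), some charge $\nu$ detects the family of all $g\circ\phi_B$ on a positive Borel set $B_0$.

By the Yosida--Hewitt and Lebesgue decompositions \cite{YH}, the restriction of $\nu$ to the Borel sets is $h\lambda+\nu_s$, where $h\ge0$ is a Borel function and $\nu_s\ge0$ is finitely additive with $\nu_s\wedge\lambda=0$. For $k\ge1$ choose Borel sets $D_k$ with
\[
\nu_s(D_k)+\lambda([0,1]\setminus D_k)<2^{-k}\lambda(B_0).
\]
Then $B_1=B_0\cap\bigcap_kD_k$ is positive and $\nu_s(B_1)=0$. Detection gives $\nu(B_1)>0$, so $B=B_1\cap\{\delta\le h\le1/\delta\}$ is positive for some $\delta>0$. The formula
\[
\mu_B(S)=\frac1{\lambda(B)}\int_{S\cap B}\frac1h\,d\nu
\]
defines a charge that agrees with $\lambda(\cdot\mid B)$ on Borel sets, and $\mu_B(S)\ge\delta\nu(S\cap B)$. Its image $\mu$ under $\phi_B$ agrees with $\PP$ on Borel sets, hence on $\G$. If $A\in\G$ is positive, then $B\cap\phi_B^{-1}(A)$ is a positive subset of $B_0$. Since $\nu$ detects $g\circ\phi_B$ on $B_0$, for each $g\in\Gamma$ we get $\mu(A\cap\{g=n\})>0$ for some $n$.

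(3)$\Rightarrow$(1). Number the pieces of each partition, and regard it as a function into $\NN$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{strength}]
\emph{Step 1: the cardinal $\theta$.} Assume \EXT{\cc}. For a large regular $\chi$ take $M\prec H(\chi)$ of size $\cc$, closed under countable sequences and containing all ordinals $\le\cc$. Every member of $M$ of size at most $\cc$ is then a subset of $M$. Let $\mu$ be given by \EXT{\cc} for the countable partitions of $[0,1]$ that belong to $M$.

Let $\mathcal J\subseteq M$ consist of the countable unions of $\mu$-null sets from $M$. It contains the singletons, and it is closed under countable unions and under taking subsets that lie in $M$. By the choice of $\mu$, $[0,1]\notin\mathcal J$. Let $\theta\le\cc$ be the least length of a sequence $(S_\alpha)_{\alpha<\theta}\in M$ of members of $\mathcal J$ whose union is not in $\mathcal J$. Then $\theta$ is uncountable. It is a regular cardinal, since otherwise the partial unions along a cofinal sequence in $M$ would form a shorter such sequence.

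We may assume that the $S_\alpha$ are disjoint. Put $m(U)=\mu(\bigcup_{\alpha\in U}S_\alpha)$ for $U\subseteq\theta$. The minimality of $\theta$ gives:
\begin{itemize}
\item[($*$)] if a family in $M$ of fewer than $\theta$ subsets of $\theta$ covers a final segment of $\theta$, then one of its members has $m(U)>0$.
\end{itemize}

\noindent\emph{Step 2: $\theta$ is a limit cardinal.} This is Ulam's argument. If $\theta=\gamma^+$, choose in $M$ a sequence of injections $u_\delta:\delta\to\gamma$, $\delta<\theta$, and put $U_{\alpha,\beta}=\{\delta>\alpha\mid u_\delta(\alpha)=\beta\}$. By ($*$), for each $\alpha<\theta$ there is $\beta<\gamma$ with $m(U_{\alpha,\beta})>0$. For fixed $\beta$ these sets are disjoint, so each $\beta$ serves only countably many $\alpha$. This gives $\theta\le\gamma$, which is absurd.

\medskip\noindent\emph{Step 3: $\theta$ has the tree property.} By elementarity it is enough to consider a tree in $M$, of height $\theta$ and with levels of size less than $\theta$. Choose in $M$ a sequence of nodes $t_\delta$, one on each level $\delta$. For a node $s$ put $U_s=\{\delta\mid s\le t_\delta\}$. By ($*$), each level has a node with $m(U_s)>0$. As $\theta$ is regular and uncountable, there is $n$ such that nodes with $m(U_s)\ge1/n$ occur on cofinally many levels. These nodes form a downward closed subtree whose levels are finite and nonempty. An inverse limit of nonempty finite sets is nonempty, so there is a branch meeting all levels.

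By a theorem of Silver, an uncountable regular cardinal with the tree property is weakly compact in the constructible universe (see \cite{Mi}, and also \cite{To}). This proves one half of the equiconsistency in item 1.

\medskip\noindent\emph{Step 4: consistency of \EXT{\cc}.} For completeness we recall the standard adaptation of Solovay's argument \cite{So}. Let $\theta$ be weakly compact, and let $G$ be generic over the universe $\mathbf V$ for the measure algebra $\mathbb B$ of $\{0,1\}^\theta$, presented by Borel codes. In $\mathbf V[G]$ we have $\cc=\theta$.

A $\theta$-sequence of countable partitions of $[0,1]$ in $\mathbf V[G]$ has a name in $H(\theta^+)$. Put this name and $\mathbb B$ into a transitive $M\prec H(\theta^+)$ of size $\theta$, closed under sequences of length less than $\theta$. By weak compactness there is an elementary $j:M\to M'$ with critical point $\theta$, where $M'$ is transitive and has the same closure property \cite[Section 16]{Cu}. Then $j(\mathbb B)$ is the measure algebra of $\{0,1\}^{j(\theta)}$, and $j$ acts on $\mathbb B$ as the canonical inclusion. Its quotient by $G$ is, in $\mathbf V[G]$, the measure algebra on the remaining coordinates. If $G'$ is generic for this quotient, $j$ lifts to $j:M[G]\to M'[G][G']$. The coordinates $\theta,\theta+1,\dots$ give a real $r\in[0,1]$ that is random over $\mathbf V[G]$.

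Working in $\mathbf V[G]$, for $S\subseteq[0,1]$ in $M[G]$ let $\mu(S)$ be the measure of the Boolean value of ``$r\in j(S)$''. This is a finitely additive probability on an algebra of sets. The model $M[G]$ contains all the reals of $\mathbf V[G]$, hence all the Borel sets. As $j$ fixes Borel codes, $\mu=\lambda$ on them. If $(S_n)$ is one of the given partitions, then $r$ lies in exactly one $j(S_n)$, so $\sum_n\mu(S_n)=1$. Any extension of $\mu$ to a charge is as required in \EXT{\cc}.

\medskip\noindent\emph{Step 5: item 2.} Solovay \cite{So} proved the following two facts. If a measurable cardinal is consistent, then so is a countably additive extension of $\lambda$ to all sets. If an uncountable cardinal $\theta$ carries a proper $\theta$-complete $\aleph_1$-saturated ideal containing the singletons, then $\theta$ is measurable in an inner model.

The extension in the first fact witnesses \EXT{\kappa} for all $\kappa$. Conversely, \EXT{2^{\cc}} gives a single charge $\mu$ for all countable partitions. Repeat Step 1 without the restriction to $M$. The family $\{U\subseteq\theta\mid\bigcup_{\alpha\in U}S_\alpha\in\mathcal J\}$ is then a proper $\theta$-complete ideal containing the singletons. Every set outside it has $m(U)>0$, so there is no uncountable disjoint family of such sets. The ideal is therefore $\aleph_1$-saturated, and the second fact applies.
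\end{proof}

\end{document}
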